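# Learning How to Borrow: Minimax-Optimal Transfer Across Stores in Choice-Based Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retail chain observes $n$ customers at each of $K$ stores and must make local decisions under a multinomial logit (MNL) model with $d$ coefficients, where $n$ may be far smaller than $d$. We ask how close the chain can come to the best of all decision rules, the one it would use if it knew the distribution of preferences across its stores. Suppose a fixed fraction of customers buy nothing and $\log K\ll n\le K^{o(1)}$. We show that fitting a penalized latent-class logit and acting on each store's posterior has revenue regret at most $(\mathcal Jd/K)^{1/4}K^{o(1)}$. Here $\mathcal J$ is an effective number of store types, at most $e^{n\Delta^2}$ when heterogeneity is bounded by $\Delta$. A matching lower bound for unconstrained assortment optimization shows that this rate is minimax optimal when $d$ is a power of $K$. The key step is an estimate of the counterfactual revenue of any data-driven rule. It needs no additional customers, and its bias is exponentially small in $n$ whatever the catalog size, dimension, or heterogeneity.

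## 1. Introduction

A large retailer knows a great deal about its customers in aggregate and little about those of any one store. In a seasonal category, a store may record fewer purchases than its demand model has coefficients. Local decisions must then draw on the rest of the chain.

Bekci, Jasin, and Uichanco (2026) study one way to do so. They shrink each store's MNL estimate toward a pooled estimate and prove a finite-sample risk bound for a particular shrinkage weight. That weight depends on unknown quantities, and the bound requires moderate heterogeneity and $n\ge C_0d$. Their revenue guarantees come without lower bounds, and they leave open how to tune borrowing for a given decision. Shrinkage toward a common target also forgoes an important use of chain data, which is to learn what the sales of one product imply about another.

We therefore ask: *can a chain learn the revenue-maximizing way to use local data, and how many stores does this take?* Our benchmark is the best rule for turning a store's sales into a decision, chosen with knowledge of the preference distribution across stores.

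Two obstacles stand in the way. First, $n$ customers per store reveal only the moments of the choice probabilities up to order $n$. The revenue of a rule that uses all $n$ customers involves higher moments, so it is not identified even with infinitely many stores. Second, the benchmark ranges over a nonparametric class, for which familiar empirical Bayes bounds grow exponentially in $d$.

The outside option resolves the first obstacle. We hold out each customer with probability $s$ and report the held-out customers to the rule as nonbuyers. By the MNL structure, their actual choices evaluate the resulting decision. Because nonbuyers are already common, expected revenue is a very smooth function of $s$, however irregular the rule is. It can therefore be extrapolated to $s=0$. It follows that any model that fits the chain's data well also values every rule correctly. The second obstacle then reduces to density estimation with sparse mixtures.

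The contributions are fourfold. First, we construct a dimension-free, nearly unbiased revenue estimate for arbitrary rules (Theorem 1). Second, we bound the regret of a single likelihood-based fit against the best rule, with polynomial dependence on $d$ and no knowledge of the heterogeneity (Theorem 2). Third, we prove that its rate, its exponentially small floor, and its reliance on the outside option are all unavoidable (Theorem 3). Fourth, we show how to tune shrinkage directly for revenue (Proposition 1).

Section 2 discusses related work. Sections 3 and 4 present the model and the estimators. Section 5 states the guarantees, Section 6 applies them to assortment and pricing, and Section 7 concludes. Proofs appear in the appendices.

## 2. Literature Review

**Transfer in choice-based assortment and pricing.** The closest paper is Bekci et al. (2026). Chen, Chen, and Zhang (2026) study transfer across markets for sequential assortment and pricing. Latent-class logit models go back to Kamakura and Russell (1989), and Smith et al. (2023) document that statistical fit can be a poor guide to profit. We give conditions under which fit to the joint law of a store's choices does control revenue.

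**Small data and empirical Bayes.** Our benchmark is that of Robbins (1951). Gupta and Rusmevichientong (2021), Gupta and Kallus (2022), and Gupta et al. (2024) compete with the best member of a specified policy class. The unbiased criterion of Gupta and Kallus uses Poisson sample sizes and outcomes whose law does not depend on the decision. Chen et al. (2025) construct an almost unbiased welfare estimate for Gaussian selection problems. Chen and Lei (2025) give an approximate Stein identity for binomial means. Binomial nonidentification was noted by Robbins (1956) and is studied by Li and Yang (2026). For Gaussian data, Jiang and Zhang (2009) and Chen and Wu (2026) bound regret by the Hellinger error of the fitted marginal. The multivariate rates of Saha and Guntuboyina (2020) carry a factor $(\log K)^{\Theta(d)}$. Corollary 1 below is a dimension-free counterpart of these inequalities for choice data and counterfactual revenue.

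**Methodological antecedents.** Adding noise and extrapolating it away is the idea of Cook and Stefanski (1994), and Kawano et al. (2026) try it numerically for data thinning. Our alternating series resembles that of Good and Toulmin (1956). Its threshold at one half parallels lossy population recovery (Polyanskiy et al. 2017). Appendix B adapts the density estimation arguments of Barron and Cover (1991) and Li and Barron (1999), handling nonidentical observations as in Zhang (2009). The new elements are the passage from fit to revenue and the matching lower bounds.

## 3. Multi-Store MNL Decisions Under Data Scarcity

### 3.1. Stores, Decisions, and the Benchmark

There are $K\ge2$ stores and $N$ products, with features $X_1,\dots,X_N$ spanning $\mathbb R^d$. The outside option has $X_0=0$. With $v_i=e^{X_i^\top\beta}$, the choice probabilities are $P_i(\beta)=v_i/\sum_{j=0}^Nv_j$. Store $k$ has a fixed parameter $\beta_k^\star$ in a known compact set $\Theta$. It records the choices $Y_k\in\{0,\dots,N\}^n$ of $n$ customers who saw the full catalog. Write $P_\beta(y)=\prod_tP_{y_t}(\beta)$.

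A decision $a$, taken from a finite set $\mathcal A$, assigns each product a margin $r_i(a)\in[0,1]$ and an attraction multiplier $w_i(a)\in[0,W]$, where $W\ge1$. Its expected revenue is
$$R(a;\beta)=\frac{\sum_{i\ge1} r_i(a)w_i(a)v_i}{1+\sum_{i\ge1}w_i(a)v_i}.$$
Assortment problems, under any constraints, have $w_i\in\{0,1\}$ and $W=1$.

A *rule* $\pi$ maps a store's choice counts to a decision. For a distribution $G$ on $\Theta$, define
$$m_G(y)=\int P_\beta(y)\,dG(\beta),\qquad V(\pi;G)=\int\sum_yP_\beta(y)R(\pi(y);\beta)\,dG(\beta).$$
The value $V(\pi;G)$ is maximized by the posterior rule
$$\pi_G(y)\in\arg\max_{a\in\mathcal A}\int R(a;\beta)P_\beta(y)\,dG(\beta).$$

Let $G^\star$ be the empirical distribution of $\beta_1^\star,\dots,\beta_K^\star$. A *procedure* uses all the data to choose decisions $\widehat a_1,\dots,\widehat a_K$. Its regret is
$$\mathrm{Regret}=\max_\pi V(\pi;G^\star)-\mathbb E\Big[\frac1K\sum_kR(\widehat a_k;\beta_k^\star)\Big].$$

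The benchmark dominates local estimation, shrinkage with any common weight and target, and Bayesian updating from any prior. Suppose the stores are drawn independently from a population $G_0$. Then no procedure, even one told $G_0$, earns more than $\max_\pi V(\pi;G_0)\le\mathbb E\max_\pi V(\pi;G^\star)$. In that case small regret means near-optimality among all procedures.

### 3.2. Cross-Store Heterogeneity

We measure heterogeneity by the *effective number of store types*,
$$\mathcal J=\sum_y\frac{\sum_kP_{\beta_k^\star}(y)^2}{\sum_kP_{\beta_k^\star}(y)}\in[1,K].$$
Pick a store at random and guess its identity by sampling from the posterior given its data. The guess is correct with probability $\mathcal J/K$.

We say that a set of stores has *diameter* at most $\Delta$ if $\sum_iP_i(\beta)^2/P_i(\beta')\le e^{\Delta^2}$ for any two of its parameters $\beta,\beta'$.

**Lemma 1.** *If the stores split into $H$ groups of diameter at most $\Delta$, then $\mathcal J\le He^{n\Delta^2}$. If $\max_i\|X_i\|_2\le B$, then stores in a Euclidean ball of radius $\Delta_0$ have diameter at most $2B\Delta_0$.*

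The bounded-heterogeneity model of Bekci et al. (2026) is thus the case $H=1$.

### 3.3. Assumptions

**Assumption 1 (Bounded utilities).** There is $U\ge1$ with $|X_i^\top\beta|\le U$ for all $i$ and all $\beta\in\Theta$.

**Assumption 2 (Outside option).** There is $\eta>0$ with $P_0(\beta)\ge W\eta$ for all $\beta\in\Theta$.

**Assumption 3 (Independent sampling).** All choices are independent, and those at store $k$ follow $P(\beta_k^\star)$.

Assumption 1 is mild. With one indicator feature per product and shares of order $1/N$, it holds with $U=O(\log N)$. For assortment problems, Assumption 2 says that each visitor leaves without buying with probability at least $\eta$. We assume no lower bound on the Fisher information and no relation between $n$ and $d$.

## 4. Latent-Class and Revenue Estimators

### 4.1. Penalized Latent-Class Estimation

Let $\Theta_0$ be a maximal $1/(nK)$-separated subset of $\Theta$ in the norm $\max_i|X_i^\top\beta|$. A volume comparison gives $|\Theta_0|\le(1+2UnK)^d$. A *candidate* $G$ is the uniform distribution on a list of $J(G)\ge1$ points of $\Theta_0$, with repetitions allowed. Define
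$$\widehat G\in\arg\max_G\Big\{\sum_k\log m_G(Y_k)-4\lambda J(G)\Big\},\qquad\lambda=d\log(2+4UnK).\tag{1}$$
The *latent-class procedure* takes $\widehat a_k=\pi_{\widehat G}(Y_k)$. The fit (1) uses neither the level of heterogeneity nor the decision problem.

### 4.2. An Extrapolated Revenue Score

Fix a rule $\pi$ and $s\in(0,1)$, and set $w_0=1$ and $r_0=0$. Run the following experiment on one store's data $y$.

1. Hold out each customer independently with probability $s$. Replace the held-out choices by $0$, and let $a$ be the decision of $\pi$ on the altered data.
2. Examine the true choices of the held-out customers in order, accepting choice $i$ with probability $w_i(a)/W$.
3. Return $r_i(a)$ for the first accepted choice $i$, or $0$ if none is accepted.

Let $Z_\pi^s(y)$ be the expected return given $y$. For an integer $1\le L\le2^{-16}\eta^3n$, set
$$\tau=8\Big(\frac L{\eta^3n}\Big)^{1/4}\le\frac12,\qquad s_+=e^{-3}\sqrt{\frac{\eta L}n},\qquad s_-=\tau^2s_+.$$
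Take the Chebyshev nodes $t_l=\frac{s_++s_-}2-\frac{s_+-s_-}2\cos(l\pi/L)$ for $l=0,\dots,L$. The extrapolated score is
$$Z_\pi=\sum_{l=0}^Lc_lZ_\pi^{t_l},\qquad c_l=\prod_{j\ne l}\frac{t_j}{t_j-t_l}.\tag{2}$$

### 4.3. A Closed-Form Revenue Score

When $W=1$ and $\eta>1/2$, a simpler score is available. Let $z_1,\dots,z_M$ be the store's purchases in order. Let $a_j$ be the decision of $\pi$ when the last $j$ purchases are replaced by nonpurchases. Define
$$Z_\pi=\sum_{j=1}^M(-1)^{j-1}\frac{\binom n{M-j}}{\binom nM}\,r_{z_M}(a_j)\prod_{t=M-j+1}^Mw_{z_t}(a_j)\tag{3}$$
if $M\le(3-2\eta)n/4$, and $Z_\pi=0$ otherwise. The first term is a leave-one-purchase-out estimate. The later terms correct for substitution.

## 5. Finite-Sample Guarantees for Optimal Borrowing

### 5.1. Revenue Evaluation Without Additional Data

Call $(\Lambda,b)$, with $\Lambda\ge1$, an *admissible pair* if every rule $\pi$ has a score $Z_\pi$ such that
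$$|Z_\pi|\le\Lambda,\qquad\big|\mathbb E_\beta Z_\pi(Y)-\mathbb E_\beta R(\pi(Y);\beta)\big|\le b\quad\text{for all }\beta\in\Theta.$$

**Theorem 1.** *Suppose Assumptions 2 and 3 hold.*

*(i) For each integer $1\le L\le2^{-16}\eta^3n$, the score (2) gives the admissible pair*
$$\Lambda=\exp\big(24L^{5/4}(\eta^3n)^{-1/4}\big),\qquad b=2e^{-L}.$$

*(ii) If $W=1$ and $\eta>1/2$, the score (3) gives the admissible pair*
$$\Lambda=\frac1{2\eta-1},\qquad b=3\exp\big(-(2\eta-1)^2n/8\big).$$

Neither pair depends on $N$, $d$, the heterogeneity, or the rule. For fixed $\eta$ and $n/\log K\to\infty$, the choice $L=\lceil\log K\rceil$ gives $b\le2/K$ and $\Lambda=K^{o(1)}$. It gives $\Lambda=O(1)$ once $n\ge\log^5K$.

Integrating the score against two marginals gives the following inequality.

**Corollary 1.** *For any admissible pair and any distributions $G,G'$ on $\Theta$,*
$$\max_\pi|V(\pi;G)-V(\pi;G')|\le\Lambda\|m_G-m_{G'}\|_1+2b.$$

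The preference distribution is not identified. Nevertheless, distributions that generate similar data assign similar revenue to every rule.

### 5.2. Main Regret Bound

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $A=2+n(U+\log(1/\eta))$. For every chain and every admissible pair, the latent-class procedure satisfies*
$$\mathrm{Regret}\le13\,\Lambda\left(\frac{\mathcal J\,d\,A\log(2+4UnK)}{K}\right)^{1/4}+4b.$$
*In particular, if $\eta$ is fixed, $n/\log K\to\infty$, and $nU=K^{o(1)}$, then the regret is at most $(\mathcal Jd/K)^{1/4}K^{o(1)}$.*

The chain need not consist of finitely many classes. For given $\mathcal J$, the required number of stores is nearly linear in $d$, although the benchmark ranges over all rules. The same $\widehat G$ serves every price vector and every assortment constraint.

### 5.3. Matching Lower Bounds

The *indicator model* has one indicator feature per product, so that $d=N$, and
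$$\Theta=\{\beta:\|\beta\|_\infty\le\log(32nN),\ P_0(\beta)\ge3/4\}.$$
Its decisions are unconstrained assortments.

**Theorem 3.**

*(i) For every integer $\nu\ge1$ there is $c>0$ with the following property. Suppose $n,N\ge1/c$ and $1/n\le\Delta^2\le1$. Suppose the positive integer $H$ satisfies*
$$H\le\exp\big(\min\{n\Delta^2,N\}/2000\big),\qquad HN\le K\le N^\nu.$$
*Then, for suitable prices in the indicator model, every procedure has*
$$\mathrm{Regret}\ge\frac c{n\sqrt{\log K}}\Big(\frac{Hd}K\Big)^{1/4}$$
*on some chain with diameter at most $\Delta$ and $\mathcal J\le2H$.*

*(ii) Let $n\ge2$ and $N=2n+4$. For suitable prices in the indicator model and every $K$, every procedure has regret at least $e^{-Cn}$ on some chain with $\mathcal J\le(9/8)^n$. Here $C$ is universal.*

*(iii) Without a lower bound on $\eta$, the worst-case regret over catalogs and chains equals $1$ for every $n$ and $K$, even for assortments of capacity one.*

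Together, the two theorems determine the minimax rate.

**Corollary 2.** *In the indicator model, let $K\to\infty$ with $n/\log K\to\infty$, $n=K^{o(1)}$, and $d\ge K^\epsilon$ for a fixed $\epsilon>0$. Take the worst case over prices.*

*(i) For integers $1\le H\le K/d$, the minimax regret over chains with $\mathcal J\le2H$ is $(Hd/K)^{1/4}K^{o(1)}$.*

*(ii) For $1\le n\Delta^2\le\log(K/d)$, the minimax regret over chains of diameter at most $\Delta$ is*
$$\Big(\frac{d\,e^{\Theta(n\Delta^2)}}K\Big)^{1/4}K^{o(1)}.$$

In the shrinkage analysis of Bekci et al. (2026), the weight is governed by the comparison of $n\Delta^2$ with $d$. Corollary 2 shows that learning the best rule is governed by its comparison with $\log(K/d)$. Theorem 3(ii) adds that regret polynomially small in $K$ requires, in general, $n=\Omega(\log K)$.

## 6. Consequences for Assortment and Pricing

### 6.1. Assortment

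A retailer may prefer a simple family of rules. The scores of Section 4 select among them by revenue.

**Proposition 1.** *Let $\Pi$ be a finite set of rules, scored with an admissible pair $(\Lambda,b)$. If $\widehat\pi$ maximizes $\sum_kZ_\pi(Y_k)$ over $\Pi$, then*
$$\mathbb E\Big[\frac1K\sum_kR(\widehat\pi(Y_k);\beta_k^\star)\Big]\ge\max_{\pi\in\Pi}V(\pi;G^\star)-3\Lambda\sqrt{\frac{\log|\Pi|}K}-2b.$$

Call $\pi$ a *shrinkage rule* if it optimizes revenue at $(1-\omega)\widehat\beta_k+\omega\beta^\circ$, with fixed tie-breaking. Here $\widehat\beta_k$ is the local maximum likelihood estimate over $\Theta$, and $\omega\in[0,1]$ and $\beta^\circ\in\Theta$ are common to all stores. With $\omega$ on a grid of $K$ points and $\beta^\circ\in\Theta_0$, we have $\log|\Pi|=O(\lambda)$. Proposition 1 then tunes both weight and target for the decision at hand, at any level of heterogeneity.

For a fixed catalog, $\Pi$ may contain all rules, since then $\log|\Pi|\le(n+1)^N\log|\mathcal A|$. When $\log K\ll n\le K^{o(1)}$, the regret is $K^{-1/2+o(1)}$. The exponent $1/4$ is therefore a feature of large catalogs.

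Tuning does not, however, make shrinkage optimal.

**Proposition 2.** *There is a universal $c>0$ such that the following holds for $n\ge120$ and even $K$. In the indicator model with $N=6$, there are prices and a chain with $\mathcal J\le2$ on which every shrinkage rule has regret at least $c/n$.*

On that chain, the bound of Theorem 2 tends to $12e^{-n/32}$ as $K\to\infty$.

### 6.2. Pricing

Suppose product $i$ has a known price sensitivity $\alpha_i$, while its baseline utility varies across stores. Moving its price from $p_i$ to $p_i'$ corresponds to $w_i=e^{-\alpha_i(p_i'-p_i)}$. Theorem 1(i), Theorem 2, and Proposition 1 therefore cover pricing, and joint assortment and pricing, on any finite price grid with margins scaled to $[0,1]$. Theorems 1 and 2 do not depend on the size of the grid. We do not treat unknown store-specific price sensitivities, and our lower bounds concern assortment only.

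## 7. Conclusion

A chain can learn the best use of its local data even when no store can estimate its own demand model. A penalized latent-class fit attains the minimax regret $(\mathcal Jd/K)^{1/4}$, up to factors that are subpolynomial in the small-data regime. Nonbuyers make this possible, because they allow the revenue of any rule to be recovered from the same observations the rule uses.

These guarantees are statistical. The fit (1) is a nonconvex problem, and assortment optimization under a mixed logit is NP-hard in general (Rusmevichientong et al. 2014). An efficient procedure with the same rate remains open, as does the exact polynomial dependence on $n$.

## Appendix A. Proofs for the Revenue Scores

**Proof of Theorem 1(i).** Fix $\beta$ and $\pi$. Let $f(s)$ be the expected true revenue of the decision made in step 1 of Section 4.2. The target is $f(0)$.

*Step 1: the held-out return.* Condition on the held-out set and on the other customers' choices. The decision $a$ is then fixed, and the held-out choices are independent draws from $P(\beta)$. Each is accepted with probability at least $P_0/W\ge\eta$. An accepted choice equals $i$ with probability proportional to $w_i(a)v_i$, so its mean margin is $R(a;\beta)$. Averaging over the held-out set gives
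$$|\mathbb E_\beta Z_\pi^s-f(s)|\le(1-s\eta)^n\le e^{-3L}\qquad(s\ge s_-),$$
because $n\eta s_-=64e^{-3}L\ge3L$.

*Step 2: smoothness of $f$.* The altered choices are independent with law $(1-s)P+s\delta_0$. Put $\phi(i)=\mathbf 1\{i=0\}/P_0-1$. Then
$$f(s)=\mathbb E_\beta\Big[R(\pi(Y);\beta)\prod_{t=1}^n(1+s\phi(y_t))\Big],$$
which is a polynomial in $s$. The function $\phi$ has mean zero and variance at most $1/\eta$. For complex $s$ with $|s|\le\sqrt{\eta L/n}$, Cauchy–Schwarz gives
$$|f(s)|\le(1+|s|^2/\eta)^{n/2}\le e^{L/2}.$$
Let $f_L$ be the degree-$L$ Taylor polynomial of $f$ at zero. By Cauchy's estimates, on $[0,s_+]$,
$$|f-f_L|\le e^{L/2}\sum_{j>L}e^{-3j}\le e^{-5L/2}.$$

*Step 3: extrapolation.* Lagrange interpolation gives $\sum_lc_lp(t_l)=p(0)$ for every polynomial $p$ of degree at most $L$. The weight $c_l$ has sign $(-1)^l$. With $T_L$ the Chebyshev polynomial, $p(s)=T_L\big(\frac{s_++s_--2s}{s_+-s_-}\big)$ equals $(-1)^l$ at $t_l$. Hence
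$$\sum_l|c_l|=T_L\Big(\frac{1+\tau^2}{1-\tau^2}\Big)\le\Big(\frac{1+\tau}{1-\tau}\Big)^L\le e^{3\tau L}=\Lambda.$$
Since $0\le Z_\pi^s\le1$, we have $|Z_\pi|\le\Lambda$. Since $\sum_lc_lf_L(t_l)=f(0)$ and $\Lambda\le e^{3L/2}$, the bias is at most $\Lambda(e^{-3L}+e^{-5L/2})\le2e^{-L}$. ∎

**Proof of Theorem 1(ii).** Put $\theta=(3-2\eta)/4<1/2$ and $M_0=\lfloor\theta n\rfloor$. For $M\le M_0$, the ratio of binomial coefficients in (3) is at most $(\theta/(1-\theta))^j$. Therefore $|Z_\pi|\le\theta/(1-2\theta)\le1/(2\eta-1)$.

A purchase sequence $z$ has probability $\Pr(z)=\binom n{|z|}P_0^n\prod_tv_{z_t}$. For $a=\pi(z)$, write $S_z=\sum_{i\ge1}w_i(a)v_i$. Then $S_z\le\rho:=(1-\eta)/\eta<1$. In the expectation of the $j$th term of (3), sum first over the last $j$ purchases and call the remaining prefix $z$. This gives
$$\mathbb E_\beta Z_\pi=\sum_{|z|\le M_0}\Pr(z)\Big(\sum_{i\ge1}r_i(a)w_i(a)v_i\Big)\sum_{j=1}^{M_0-|z|}(-S_z)^{j-1}=\sum_{|z|\le M_0}\Pr(z)R(a;\beta)\big(1-(-S_z)^{M_0-|z|}\big).$$

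The bias is thus at most $\mathbb E\rho^{(M_0-M)_+}$. Set $t=2\eta-1\le\log(1/\rho)$, so that $\rho^{(M_0-M)_+}\le e^{t(M-M_0)}$. We have $\mathbb EM-M_0\le1-nt/4$. Hoeffding's lemma now bounds the bias by $\exp(t-nt^2/4+nt^2/8)\le3e^{-nt^2/8}$. ∎

**Proof of Corollary 1.** For every $G$, $V(\pi;G)$ is within $b$ of $\sum_ym_G(y)Z_\pi(y)$. Subtract the two expressions and use $|Z_\pi|\le\Lambda$. ∎

## Appendix B. Proofs of the Regret Upper Bounds

**Proof of Lemma 1.** Let $\mathbb E_h$ denote averaging over group $h$. Dropping the other groups from each denominator and applying Jensen's inequality,
$$\mathcal J\le\sum_h\sum_y\frac{\mathbb E_hP_\beta(y)^2}{\mathbb E_hP_\beta(y)}\le\sum_h\sum_y\mathbb E_h[P_\beta(y)^2]\,\mathbb E_h[P_{\beta'}(y)^{-1}]\le He^{n\Delta^2}.$$
For the second claim, let $g(\beta)=\log\sum_ie^{X_i^\top\beta}$ and $\delta=\beta-\beta'$. Since $\nabla^2g\preceq B^2I$,
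$$\log\sum_iP_i(\beta)^2/P_i(\beta')=g(\beta+\delta)-2g(\beta)+g(\beta-\delta)\le B^2\|\delta\|_2^2.\qquad∎$$

**Proof of Theorem 2.** Write $m=m_{G^\star}$, $\ell(G)=\lambda J(G)$, and $x=\sqrt{A\mathcal J\lambda/K}$. We may assume $x\le1$, since regret never exceeds one. The bound on $|\Theta_0|$ gives $\sum_Ge^{-\ell(G)}\le1$, where the sum is over candidates.

*Step 1: a sparse approximation.* Draw $J$ parameters independently from $G^\star$, and let $m_J$ be the resulting mixture. Then
$$\mathbb E\sum_y(\sqrt m-\sqrt{m_J})^2\le\sum_y\frac{\operatorname{Var}m_J(y)}{m(y)}\le\frac{\mathcal J}J.$$
Fix a draw that meets this bound. Any two distributions $p,q$ satisfy
$$\mathrm{KL}(p\|q)\le\big(2+\log\max(p/q)\big)\sum(\sqrt p-\sqrt q)^2$$
(Birgé and Massart 1998, Lemma 5). All choice probabilities are at least $\eta e^{-U}$, so $\mathrm{KL}(m\|m_J)\le A\mathcal J/J$.

Rounding a parameter to $\Theta_0$ changes each $\log P_\beta(y)$ by at most $2/K$. Hence some candidate $G_J$ with $J$ classes has
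$$\mathrm{KL}(m\|m_{G_J})\le A\mathcal J/J+2/K.$$

*Step 2: the penalized fit.* Let $D(G)=-\log\sum_y\sqrt{m\,m_G}\ge0$. The function $m$ is the average of the laws of $Y_1,\dots,Y_K$. Independence and the arithmetic–geometric mean inequality therefore give
$$\mathbb E\prod_k\sqrt{m_G(Y_k)/m(Y_k)}\le e^{-KD(G)}.$$
Multiply by $e^{KD(G)-\ell(G)}$, sum over candidates, retain the term $G=\widehat G$, and apply Jensen's inequality:
$$\mathbb E\Big[\frac12\sum_k\log\frac{m_{\widehat G}(Y_k)}{m(Y_k)}+KD(\widehat G)-\ell(\widehat G)\Big]\le0.$$
By (1),
$$\sum_k\log m_{\widehat G}(Y_k)\ge\sum_k\log m_{G_J}(Y_k)-4\lambda J+4\ell(\widehat G).$$
Also $\mathbb E\sum_k\log(m/m_{G_J})(Y_k)=K\,\mathrm{KL}(m\|m_{G_J})$. Taking $J=\lceil\sqrt{A\mathcal JK/\lambda}\rceil$ and using $A\mathcal J\ge2$ and $\lambda\ge1$, we obtain
$$\mathbb E\Big[D(\widehat G)+\frac{\ell(\widehat G)}K\Big]\le\frac{A\mathcal J}{2J}+\frac1K+\frac{2\lambda J}K\le4x.\tag{4}$$

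*Step 3: from fit to revenue.* The rule $\pi_{\widehat G}$ is optimal for $\widehat G$. Two applications of Corollary 1 give
$$\max_\pi V(\pi;G^\star)-V(\pi_{\widehat G};G^\star)\le2\Lambda\|m-m_{\widehat G}\|_1+4b.$$
By Cauchy–Schwarz, $\|m-m_G\|_1\le2\sqrt{1-e^{-2D(G)}}\le2\sqrt{2D(G)}$. By (4), the right side above has expectation at most $8\sqrt2\Lambda\sqrt x+4b$.

*Step 4: reuse of the data.* Let $E(G)=V(\pi_G;G^\star)-K^{-1}\sum_kR(\pi_G(Y_k);\beta_k^\star)$. For fixed $G$ and $t>0$, Hoeffding's lemma gives $\mathbb Ee^{tKE(G)}\le e^{t^2K/8}$. Summing with weights $e^{-\ell(G)}$, as in Step 2, yields
$$\mathbb EE(\widehat G)\le\frac{\mathbb E\ell(\widehat G)}{tK}+\frac t8.$$
By (4), the best $t$ makes this at most $\sqrt{2x}$. Adding Step 3 gives $\mathrm{Regret}\le13\Lambda\sqrt x+4b$. The last claim of the theorem follows from Theorem 1(i) with $L=\lceil\log K\rceil$. ∎

**Proof of Proposition 1.** Let $\bar Z_\pi$ and $\bar R_\pi$ be the chain averages of $Z_\pi(Y_k)$ and $R(\pi(Y_k);\beta_k^\star)$. Then $\mathbb E\bar Z_{\widehat\pi}\ge\max_\Pi V(\pi;G^\star)-b$. Each $\bar Z_\pi-\bar R_\pi$ has mean at most $b$ and averages $K$ independent variables of range at most $2\Lambda+1$. The sub-Gaussian maximal inequality gives
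$$\mathbb E\max_\Pi(\bar Z_\pi-\bar R_\pi)\le b+(2\Lambda+1)\sqrt{\log|\Pi|/(2K)}.$$
Subtracting proves the claim. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1. Preliminaries

A *pair of mass $\mu$ and tilt $\theta\in[-\frac12,\frac12]$* consists of two products, labeled $\pm$, bought with probabilities $\mu(1\pm\theta)/2$. If two stores differ only in the tilts of pairs of total mass $\mu$, then
$$\sum_iP_i^2/P_i'=1+\sum_i(P_i-P_i')^2/P_i'\le1+2\mu.\tag{5}$$

Except in Theorem 3(iii), each store has:

- an outside option with probability $3/4$;
- a *marginal* product with probability $1/16$;
- a *premium* pair of mass $\kappa\le1/48$ and tilt $u/2$, where $u\in\{\pm1\}$;
- further pairs, specified below.

The remaining products share the leftover probability equally. In each construction all probabilities are at least $1/(32nN)$, so the stores belong to the indicator model.

The $+$ premium product has price $1$, the marginal product has price $p$, and all others have price $0$. Removing zero-price products and adding the highest-priced product never lowers revenue. It therefore suffices to consider two decisions: offer the $+$ premium product alone ($\sigma=1$), or offer it with the marginal product ($\sigma=-1$).

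The premium attraction is $v_+=\kappa$ or $v_-=\kappa/3$, according to $u$. The first decision earns $R_u=v_u/(1+v_u)$. The second earns $(p-R_u)/(13+12v_u)$ more. Choose $p\in(R_-,R_+)$ so that this difference is $-u\Gamma$. Then
$$\Gamma=\frac{R_+-R_-}{26+12v_++12v_-}\ge\frac\kappa{50}.$$

Draw the stores independently from a population $G_0$. The expected benchmark is at least $V(\pi_{G_0};G_0)$. Given $Y_k$, the sign $u_k$ is independent of the other stores' data. Hence the regret of any procedure, averaged over chains, is at least
$$\frac\Gamma K\sum_k\mathbb E\Big[\big|\mathbb E[u_k\mid Y_k]\big|\,\mathbf 1\big\{\sigma_k\,\mathbb E[u_k\mid Y_k]<0\big\}\Big].\tag{6}$$
Some fixed chain has regret at least this average.

### C.2. Proof of Theorem 3(i)

Constants $c,C$ depend only on $\nu$. Put $\kappa=1/(48n)$, $\alpha=\Delta^2/16$, and $N'=\lfloor(N-4)/6\rfloor$. Let $C_1\ge1$ be the universal constant in Step 3. Let $D$ be the least power of two such that
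$$F:=D^\nu\ge4\sqrt{C_1K/(HN')}.$$
Then $F\le C\sqrt{K/(HN)}$. Since $K\le N^\nu$, we also have $D\le C\sqrt N$, so $\nu D\le N'$ for large $N$.

*Step 1: the populations.* By the Gilbert–Varshamov argument, $\{\pm1\}^{N'}$ contains $e^{N'/8}\ge H$ words at mutual Hamming distance at least $N'/4$. Fix $H$ of them, $\xi_1,\dots,\xi_H$.

A store is described by independent variables $(h,u,x^1,\dots,x^\nu)$. The group $h$ is uniform on $\{1,\dots,H\}$, and $u$ is a uniform sign. Each $x^l$ is a uniform row of a $D\times D$ Hadamard matrix, multiplied by a uniform sign. For $I=(i_1,\dots,i_\nu)$, put $x_I=\prod_lx^l_{i_l}$. These $F$ random variables are orthonormal.

Given an array of signs $T=(T_{h,j,I})$, the store has three further kinds of pairs.

| Kind | Number | Mass of each | Tilt |
|---|---|---|---|
| Address $i$ | $N'$ | $\alpha/N'$ | $\xi_{h,i}/2$ |
| Signal $(l,i)$ | $\nu D$ | $\kappa/(\nu D)$ | $x^l_i/2$ |
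| Link $j$ | $N'$ | $\kappa/N'$ | $\theta_{h,j}=u\gamma F^{-1/2}\sum_IT_{h,j,I}x_I$ |

Call $T$ *valid* if every link tilt lies in $[-\frac12,\frac12]$. There are at most $HN'2^\nu F\le CK^2$ such constraints. For uniform $T$, Hoeffding's inequality shows that each fails with probability at most $2e^{-1/(8\gamma^2)}$. With $\gamma=c/\sqrt{\log K}\le1$, at least $7/8$ of all arrays are valid.

For valid $T$, (5) shows that every realized chain has diameter at most $\Delta$. It also shows that each group has squared diameter at most $1/(8n)$. By Lemma 1, $\mathcal J\le2H$.

*Step 2: each sign determines a decision.* Call $y$ *informative* if it contains exactly one signal purchase for each $l$, exactly one link purchase, and no premium purchase. Let $I$ and $j$ index these pairs, and let $\epsilon_1,\dots,\epsilon_\nu,\epsilon$ be the purchased labels. Let $z$ list the other $n-\nu-1\ge n/2$ choices, and let $A_h(z)$ be their conditional law in group $h$. Up to a factor that depends on neither the store nor $T$, the likelihood of $y$ is
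$$A_h(z)\cdot(1+\epsilon\theta_{h,j})\prod_l(1+\epsilon_lx^l_{i_l}/2).$$
Averaging over $(u,x)$ leaves $A_h(z)$, so the probability of $y$ does not depend on $T$. Multiplying by $u$ before averaging gives
$$\mathbb E_T[u\mid y]=\epsilon\,\epsilon_1\cdots\epsilon_\nu\,\frac{\gamma}{2^\nu\sqrt F}\cdot\frac{\sum_hA_h(z)T_{h,j,I}}{\sum_hA_h(z)}.$$

For $e=(h,j,I)$, let $\mathcal Y_e$ contain the informative $y$ with indices $(j,I)$ and $A_h(z)\ge3\sum_{h'\ne h}A_{h'}(z)$. These sets are disjoint. On $\mathcal Y_e$, the posterior mean has magnitude at least $c\gamma/\sqrt F$, and flipping $T_e$ reverses its sign.

We next bound the probability of $\mathcal Y_e$. For $h'\ne h$,
$$\sum_z\sqrt{A_hA_{h'}}\le\Big(1-\frac\alpha4\Big(1-\frac{\sqrt3}2\Big)\Big)^{n/2}\le e^{-n\Delta^2/960}\le H^{-2}.$$
Apply Markov's inequality to $(\sum_{h'\ne h}A_{h'}/A_h)^{1/2}$. Under $A_h$, the condition on $z$ fails with probability at most $\sqrt3(H-1)/H^2<1/2$. The probability of being informative is
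$$n(n-1)\cdots(n-\nu)\,(\kappa/\nu)^\nu\kappa\,(1-3\kappa)^{n-\nu-1}\ge c,$$
and $(j,I)$ is then uniform. Therefore $\Pr(\mathcal Y_e)\ge c/(HN'F)$.

*Step 3: the chain reveals little about a typical sign.* Let $T^e$ be $T$ with entry $e=(h,j,I)$ flipped, and suppose both arrays are valid. Let $Q_h$ be the law of $n$ choices in group $h$ with all signal, link, and premium tilts set to zero. Let $S$ count purchases of these three kinds, and let $S_j$ count those from link pair $j$. Under $Q_h$, $S$ is binomial with mean $1/16$.

Let $\mathcal L_T$ be the likelihood ratio of store $(h,u,x)$ with respect to $Q_h$. It is a product of $S$ factors in $[\frac12,\frac32]$. The flip changes $\theta_{h,j}$ by $\delta ux_I$, where $|\delta|=2\gamma/\sqrt F$. Taylor's theorem in that tilt gives
$$\mathcal L_{T^e}-\mathcal L_T=\delta x_I\Psi_j+\mathrm{Rem},\qquad|\Psi_j|\le S_j(3/2)^S,\qquad|\mathrm{Rem}|\le\delta^2S_j^2(3/2)^S.$$
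The function $\Psi_j=u\,\partial\mathcal L_T/\partial\theta_{h,j}$ does not depend on $I$. Bessel's inequality therefore gives
$$\sum_I\big(\mathbb E_{u,x}[x_I\Psi_j]\big)^2\le S_j^2(9/4)^S.$$

Let $m_T$ be the law of one store's data. Only group $h$ changes, and $\mathbb E_{u,x}\mathcal L_T\ge2^{-S}$. Convexity and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(m_{T^e}\|m_T)\le\frac1H\,\mathbb E_{Q_h}\Big[2^S\big(\mathbb E_{u,x}[\mathcal L_{T^e}-\mathcal L_T]\big)^2\Big].$$
Average over $e$, counting invalid $T^e$ as zero, and use $\sum_jS_j^4\le S^4$. The average is at most
$$\frac{40\,\mathbb E[S^4(9/2)^S]}{HN'F^2}\le\frac{C_1}{HN'F^2}\le\frac1{16K}.$$
Let $\mathrm{TV}_e(T)$ be the total variation distance between the laws of $K-1$ stores' data under $T$ and $T^e$. By Pinsker's and Jensen's inequalities, its corresponding average is at most $1/4$.

*Step 4: Assouad's argument.* Let $\mathrm{err}_e(T)$ be the probability that $\sigma_k$ disagrees with the posterior sign given $Y_k\in\mathcal Y_e$, averaged over $k$. The conditional law of $Y_k$ on $\mathcal Y_e$ does not depend on $T$, and the flip reverses the correct decision. Thus, when both arrays are valid,
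$$\mathrm{err}_e(T)+\mathrm{err}_e(T^e)\ge1-\mathrm{TV}_e(T).$$
Both are valid for at least $3/4$ of all pairs $(T,e)$. Hence some valid $T$ has average error at least $\frac12(\frac34-\frac14)$ over $e$. By (6) and Step 2, the regret is at least
$$\frac{c\,\Gamma\gamma}{\sqrt F}\ge\frac c{n\sqrt{\log K}}\Big(\frac{HN}K\Big)^{1/4}.\qquad∎$$

### C.3. Remaining Proofs

**Proof of Theorem 3(ii).** Take $\kappa=1/48$ and independent uniform signs $u,x_1,\dots,x_{n-1}$. Use $n-1$ signal pairs of mass $\kappa/(n-1)$ and tilts $x_l/2$. Add one link pair of mass $\kappa$ and tilt $Tu\prod_lx_l/2$, where $T\in\{\pm1\}$. By (5), $\mathcal J\le(9/8)^n$.

Expand the likelihood of $n$ choices. A term that depends on $T$ has an odd number of link factors. To have nonzero mean, it also needs a premium factor and a factor from every signal pair. That requires $n+1$ customers, so the law of the data does not depend on $T$.

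With probability at least $(\kappa/e)^n$, a store records one purchase from each signal pair and one from the link pair. On this event $\mathbb E_T[u\mid y]=\pm2^{-n}T$. Averaging (6) over $T$ gives regret at least $\frac\Gamma2(\kappa/2e)^n\ge e^{-Cn}$. ∎

**Proof of Theorem 3(iii).** Let $q>n$ be prime, and index products by $(i,s)\in\mathbb F_q^2$. A store is a polynomial $f$ of degree at most $n$. Its degree-$n$ coefficient is a chain-wide value $T$, and its other coefficients are independent and uniform. Product $(i,s)$ has attraction $q$ if $s=f(i)$, and $q^{-2}$ otherwise. Products with $i=0$ have price $1$, and all others have price $0$.

The values of $f$ at any $n$ points are independent and uniform, so the data carry no information about $T$. Let $T$ be uniform. Unless a store sells a product with $i=0$, its value $f(0)$ is uniform given all the data. Every procedure therefore earns $O(n/q)$.

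With probability $1-O(n^2/q)$, a store's $n$ customers reveal $f$ at $n$ distinct points. A rule that knows $T$ then recovers $f$ and earns $q/(1+q)$. Let $q\to\infty$. ∎

**Proof of Corollary 2.** The upper bounds follow from Theorem 2 and Lemma 1, with the pair $(2,3e^{-n/32})$ from Theorem 1(ii). For the lower bounds, apply Theorem 3(i) with $\nu=\lceil1/\epsilon\rceil$. Take $\Delta=1$ in part (i), and $H=\lfloor e^{n\Delta^2/2000}\rfloor$ in part (ii). ∎

**Proof of Proposition 2.** Take $\kappa=1/(48n)$ and one address pair of mass $1/16$ and tilt $u/2$. Give half the stores each value of $u$, so that $\mathcal J\le2$. The rule that follows the majority label among address purchases errs with probability at most
$$\big(1-(1-\sqrt3/2)/16\big)^n\le e^{-n/120}\le e^{-1}.$$

A shrinkage rule's decision depends only on its estimate of the $+$ premium attraction. The local estimate is unique, and $\Theta$ is invariant under permutations of products. Swapping the two address labels therefore leaves the decision unchanged.

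With probability at least $47/96\cdot2=47/48$, a store has no premium purchase. On that event, the swap exchanges the data laws for $u=1$ and $u=-1$. The shrinkage rule thus errs with average probability at least $47/96$. Its regret is at least $\Gamma(47/96-e^{-1})\ge c/n$. ∎
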